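# Quantifying the Privacy of Anomalies and Identifying Them Optimally

Claude

*Autonomous unpublished manuscript*

**Abstract**—Sensitive privacy protects normal records as differential privacy does, and gives outliers a weaker guarantee whose size has not been determined. We determine it for (β, r)-anomalies in every finite metric space. The privacy loss permitted for a record is exactly ε(2ω + 1), where ω is the weight of a shortest path from the record to a dense region, and each point weighs the number of records missing from its ball. For a group of records, a Steiner forest replaces the path, up to an additive term. We use the formula to give a polynomial-time mechanism that has the optimal error on every anomaly, and an error exponent within a factor of three of optimal on every input. On n samples in d dimensions, it raises the known exponent from order εnrᵈ to order εnrᵈ⁻¹. We also show that attaining the optimum on all inputs is NP-hard, which confirms a conjecture of Asif, Vaidya, and Papakonstantinou. Finally, among compactly supported kernel models, the privacy of a record is efficiently computable only for flat kernels, unless P = NP.

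**Index Terms**—sensitive privacy, differential privacy, anomaly identification, shortest paths, group privacy

## 1 Introduction

Outlier analysis singles out individual records, which is what differential privacy (DP) [3] is designed to prevent. Sensitive privacy (SP), introduced by Asif, Papakonstantinou, and Vaidya [1], [2], resolves this conflict by imposing the DP constraint only on records that are normal or nearly normal. The constraints form a graph G_S on databases.

Outliers are still protected, but indirectly. Two databases that differ by an outlier are joined by a path in G_S, and the constraints along that path limit what a mechanism can reveal. The analysis in [2] gives conditions for such a path to exist, and leaves its length undetermined. So we ask: *How much privacy does an outlier actually receive, and which features of the data decide it?*

The question also concerns accuracy, because the error of the optimal SP mechanism is set by a distance in G_S. The authors of [2] conjecture that this distance is intractable in general. For (β, r)-anomalies they use a lower bound that inspects only the ball around the queried record.

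We show that an outlier's distance in the infinite graph G_S reduces to a distance in the space of records. Our contributions are to:

- Give an exact formula for the privacy of a record, and an additive approximation for a group (Theorem 1).
- Find the limit of both quantities on sampled data (Theorem 2).
- Construct a polynomial-time SP mechanism that is optimal on every anomaly, nearly optimal elsewhere, and never less accurate than the mechanism of [1], [2] (Theorem 3).
- Prove the intractability conjecture, already for (β, r)-anomalies (Theorem 4).
- Classify the compactly supported kernel models in which the privacy of a record can be computed efficiently (Theorem 5).

## 2 Related Work

Several definitions let privacy vary across records. Protected privacy [6] fixes the unprotected population in advance. Tailored DP [5] takes each record's privacy level as part of the definition. SP is the case of tailored DP in which this level is ε times a distance in G_S [2, Claim 3], and Theorem 1 evaluates that distance. Okada et al. [7] keep ordinary DP and release aggregate information about outliers, without identifying them.

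Privacy with respect to a metric or a graph on databases is studied in [8], [9]. Calibrating the error to the distance from a database with a different answer is the principle behind [1] and the inverse sensitivity mechanism [10]. D'Oliveira et al. [11] describe optimal binary mechanisms on a given graph. We use these ideas as they stand. Our task is to compute the distances that they require. To our knowledge, the mechanism of [1], [2] is the most accurate efficient one previously available for our query.

A path in G_S resembles a poisoning attack in which every inserted point must pass the detector. Kloft and Laskov [12] analyze such attacks on centroid detectors. It also resembles threshold activation in networks, where choosing a smallest seed set is hard to approximate [13]. Our process differs in that a value may be inserted repeatedly, and this is what makes it tractable. Convergence of graph distances to density-weighted lengths is familiar from learning theory [14], and the proof of Theorem 2 follows that pattern.

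## 3 Preliminaries

### Databases and anomalies

Records take values in a finite metric space (𝒳, d_𝒳), whose points we call *sites*. A database is a histogram x ∈ ℕ^𝒳, and eⁱ consists of one record at i. Let N(i) be the closed ball of radius r around i, and let B_x(i) = Σ_{j∈N(i)} x_j be its *count*. We write a₊ for max(a, 0), and [·] for an indicator.

A record i is a *(β, r)-anomaly* [4] in x if x_i ≥ 1 and B_x(i) ≤ β. It is *normal* if x_i ≥ 1 and B_x(i) > β. The anomaly identification query (AIQ) for i asks whether i is an anomaly.

### Privacy

A site is *k-sensitive* for x, where k ≥ 1, if it is normal in some database within ℓ₁-distance k of x. The graph G_S joins y and y + eʲ when j is k-sensitive for one of them. A mechanism M is *(ε, k)-SP* if P(M(x) ∈ R) ≤ e^ε P(M(y) ∈ R) for all neighbors x, y and all events R.

Put **t = β − k**. We assume t ≥ 1, since otherwise SP equals DP. A site j is k-sensitive for x exactly when B_x(j) ≥ t + 1 [2, Lemma 1]. Hence

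$$\{y,\ y+e^j\}\text{ is an edge of }G_S\iff B_y(j)\ge t. \tag{1}$$

We then call j *open* at y. Adding records never closes an open site. Each step of a path in G_S is an *insertion* or a *deletion*.

Let d_{G_S} be the path distance, with value ∞ between components. Under an SP mechanism, the log-likelihood ratio of an event between x and y is at most ε·d_{G_S}(x, y). This bound is attained by the mechanism that, on input z, outputs 1 with probability ½exp(−ε·d_{G_S}(x, z)) and outputs 0 otherwise. That mechanism is SP because 1 − pe^{−ε} ≤ e^ε(1 − p) for p ≤ ½. So ε·d_{G_S} is exactly the privacy loss that SP permits.

### Mechanisms for AIQ

Fix i. The *minimum discrepant distance* Δ(x) is the distance in G_S from x to a database with the other answer. A function λ on databases is *acceptable* if 1 ≤ λ ≤ Δ and λ(x) ≤ λ(y) + 1 for all neighbors x, y. Let U_λ answer the AIQ wrongly with probability

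$$e^{-\varepsilon(\lambda(x)-1)}/(1+e^{\varepsilon}).$$

If λ is acceptable, then U_λ is (ε, k)-SP, and Δ itself is acceptable [2, Theorem 2 and Lemma 3].

The mechanism U_Δ is optimal in the following sense. Suppose that an SP mechanism errs with probability at most 1/(1 + e^ε) on every input, as randomized response does. Applying the privacy constraints between x and the nearest database with the other answer shows that it errs on x at least as often as U_Δ.

The efficient mechanism of [1], [2] uses an acceptable function λ_k. When B_x(i) ≤ t, it is

$$\lambda_k(x)=t+1-B_x(i)+\min(k,x_i)\le t+1. \tag{2}$$

Otherwise, λ_k(x) is the ℓ₁-distance to a database with the other answer.

## 4 The Privacy of an Outlier

To insert an outlier along edges of G_S, we must first surround it with other records, and these need surrounding records in turn. So we build a bridge outward from a dense region, insert the outlier, and dismantle the bridge. One inserted record can raise the counts of many sites, which suggests a hard covering problem. We show that for a single outlier this sharing never helps.

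### Formalization

**Definition 1 (deficit and chain).** The *deficit* of a site v is w_x(v) = (t − B_x(v))₊. The *weight* of a set of sites is the sum of their deficits. A *chain from i* is a sequence of distinct sites that starts at i, has consecutive distances at most r, and ends at a site open at x. Let ω_x(i) be the least weight of a chain from i.

**Definition 2 (anchored set).** A set T of sites is *anchored* if it contains a chain from each of its members. Let W_x(D) be the least weight of an anchored set containing D.

Empty minima are ∞. Thus W_x(D) is the weight of a node-weighted Steiner forest joining D to the open sites, and W_x({i}) = ω_x(i).

We also write A_x(D) for the least length of a path from x that consists of insertions and leaves every site of D open.

**Theorem 1.** *For every database x and site i,*

$$d_{G_S}(x,\ x+e^i)=2\,\omega_x(i)+1 .$$

*More generally, if u consists of s ≥ 1 records and has support D, then*

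$$2W_x(D)+s-(4t+2)(s-1)\ \le\ d_{G_S}(x,\ x+u)\ \le\ 2W_x(D)+s .$$

*Proof.* Open D with A_x(D) insertions, insert u, and undo the first insertions in reverse order. The deletions are edges by (1), since u only raises counts. This path has length 2A_x(D) + s.

Conversely, take a shortest path from x to x + u. By Lemma 1 below, we may assume that it consists of ℓ insertions followed by ℓ − s deletions. Every site of D is inserted, so all of D is open after ℓ − 1 steps. The length is therefore 2ℓ − s ≥ 2A_x(D) + 2 − s. Lemma 2 now gives both bounds, and they coincide when s = 1. □

**Lemma 1.** *The steps of any path in G_S can be reordered into a path, with the same endpoints, in which all insertions come first.*

*Proof.* Consider consecutive steps y + eᵃ → y → y + eᵇ. Both a and b are open at y, and hence at every larger database. So y + eᵃ → y + eᵃ + eᵇ → y + eᵇ is also a path. Repeat this exchange. □

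**Lemma 2.** *For every nonempty set D of sites,*

$$W_x(D)-2t(|D|-1)\le A_x(D)\le W_x(D).$$

*Proof.* Let T ⊇ D be anchored. Order T so that each site v of positive deficit has an earlier site within distance r. Process T in this order, inserting w_x(v) copies of that earlier site, which is already open. This opens v and proves the upper bound.

For the lower bound, let the insertions a₁, …, a_ℓ open D. For a site v that is open at the end, let σ(v) ≥ 0 be the number of steps after which it is first open. Put

$$I(v)=\{p\le\sigma(v):\ a_p\in N(v)\}.$$

Then |I(v)| = w_x(v). If this set is nonempty, define the *parent* of v to be π(v) = a_p for the **earliest** p ∈ I(v). The parent was open before step p, so σ(π(v)) < min I(v).

Consequently v, π(v), π²(v), … is a chain, and the sets I(·) along it lie in disjoint intervals of time. Its weight is at most ℓ. This settles the case |D| = 1.

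In general, we treat the sites of D one at a time, and maintain an anchored set T in which some sites are marked. From the current site of D, walk along its chain, adding the sites to T and marking them. Stop early upon reaching a site v for which I(v) meets I(v′), where v′ was marked in an earlier walk. In that case choose p ∈ I(v) ∩ I(v′), and add v and a_p to T without making new marks. Since a_p is within r of both v and v′, the set T is again anchored.

The marked sites have disjoint sets I(·), so they weigh at most ℓ in total. Each walk after the first adds at most two other sites, each of deficit at most t. Hence W_x(D) ≤ ℓ + 2t(|D| − 1). □

We record two consequences for later use.

- **(P1)** ω_x(i) is the distance in G_S from x to the set of databases at which i is open. Indeed, after applying Lemma 1 to a path into that set, we may drop its deletions.
- **(P2)** If ℓ insertions open j, then some chain from j of weight at most ℓ uses only j and inserted sites.

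## 5 Understanding the Guarantee

Take 𝒳 = {0, …, L} with r = 1, and let x consist of β + 1 records at 0. Then ω_x(i) = t(i − 1) for i ≥ 1. So an outlier's permitted privacy loss grows by 2εt per unit of distance from the cluster. A group of outliers can share one bridge. Its permitted loss exceeds that of its farthest member by at most ε per additional member.

We next consider sampled data. Fix a continuous density f on ℝᵈ supported in Ω = [0, 1]ᵈ. Let x consist of n independent samples, each rounded to the nearest site of a finite set 𝒳 ⊂ Ω with the Euclidean metric. Let V be n times the volume of a ball of radius r. As n → ∞, we assume that:

- r → 0 and V/log n → ∞;
- every point of Ω is within δ = o(r) of a site;
- t/V → τ, where 0 < τ < max f.

For a fixed finite nonempty set Z ⊂ Ω, define

$$L_\tau(Z)=\inf_\Gamma\int_\Gamma(\tau-f)_+ .$$

The integral is with respect to length. The infimum is over finite unions Γ of points and segments in Ω that contain Z and whose components all meet {f ≥ τ}. The function τ ↦ L_τ(Z) is nondecreasing, so it has at most countably many discontinuities.

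**Theorem 2.** *Suppose that τ is a continuity point. Let u consist of the roundings of the points of Z, and let D be its support. Then, in probability,*

$$\frac rV\,W_x(D)\to L_\tau(Z)\qquad\text{and}\qquad \frac rV\,d_{G_S}(x,\ x+u)\to 2L_\tau(Z).$$

*Proof.* Each count B_x(v) lies between the numbers of unrounded samples in two balls of radii (1 ± o(1))r, centered at the nearest point of a lattice of spacing r/n. There are polynomially many such balls. Their sample counts are binomial with mean V(f(v) + o(1)), uniformly in v. Chernoff's bound and a union bound give max_v |B_x(v)/V − f(v)| → 0 in probability.

Fix a small η > 0. With probability tending to one, every site v and every point z within 2r of v therefore satisfy

$$(\tau-\eta-f(z))_+\ \le\ w_x(v)/V\ \le\ (\tau+\eta-f(z))_+ . \tag{3}$$

Take an optimal anchored set, ordered as in Lemma 2. Join each site of positive deficit to an earlier site by a segment of length at most r, and join the points of Z to their roundings. By (3), open sites lie in {f ≥ τ − η}, and

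$$L_{\tau-\eta}(Z)\le (r/V)\,W_x(D)+o(1).$$

Conversely, fix a set Γ admissible for L_{τ+η}(Z). Subdivide it so that segments meet only at endpoints, and so that its vertices include Z and a point of {f ≥ τ + η} in each component. Cut each segment into pieces of length r − 2δ and one shorter remainder. Round all vertices and cut points to sites. By (3), the resulting set is anchored.

The site at the start of a full piece has deficit at most V/(r − 2δ) times the integral of (τ + η − f)₊ over that piece. The other O(1) sites weigh O(V) in total. Hence

$$(r/V)\,W_x(D)\le\int_\Gamma(\tau+\eta-f)_+ +o(1).$$

Taking the infimum over Γ and letting η → 0 proves the first limit. The second follows from Theorem 1, whose additive terms are O(V). □

Thus an outlier's permitted privacy loss has order εnrᵈ⁻¹. It is decided by the total shortfall of density along the best route to the normal region.

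## 6 Mechanism Construction

We now use the chain formula to answer the AIQ for a fixed i. Write B = B_x(i), and put

$$m=B+[x_i=0]-\beta .$$

We call x *sparse* if m ≤ 0, and *dense* otherwise. So x is sparse when i is an anomaly, or when i is absent and would be an anomaly if inserted.

### 6.1 SP mechanism via shortest chains

An anomaly ceases to be one when its ball is filled or its copies are erased. We will show that these two changes cost

$$F=\omega_x(i)+\beta+1-\max(B,t),\qquad 
E=\begin{cases}x_i & h\le0,\\ x_i+h+\rho & h>0.\end{cases}$$

Here h = t − (B − x_i). The number ρ is the least of the following quantities over j ∈ N(i)∖{i}: the weight of a chain from j that avoids i, and also 2w_x(j) if i is open at x.

For a dense input, we must instead delete records near i. Let R_x be the multiset of records in N(i), omitting one copy of i if there is one. It has m + β − 1 elements. Give a record at j the *cost* (t + 1 − B_x(j))₊. By (1), at least this many insertions must precede its deletion. Let c_m be the m-th smallest cost in R_x.

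**Construction 1.** U_{λ*}

1. Input a database x.
2. If x is sparse and x_i = 0, set λ\*(x) = ω_x(i) + 1.
3. If x is sparse and x_i ≥ 1, set λ\*(x) = min(F, E).
4. If x is dense, set λ\*(x) = m + max(c_m, [x_i = 0]).
5. Return the wrong answer with probability e^{−ε(λ\*(x)−1)}/(1 + e^ε), and the correct answer otherwise.

**Theorem 3.** *Construction 1 is (ε, k)-SP, and λ\* can be computed with O(|𝒳|²) arithmetic operations. On sparse inputs λ\* = Δ, on dense inputs Δ/3 ≤ λ\* ≤ Δ, and on all inputs λ\* ≥ λ_k. In particular, if B < t, then*

$$\Delta(x)=\omega_x(i)+\min\big(k+1,\ \max(1,2x_i)\big). \tag{4}$$

*Proof.* The computation needs all counts, two runs of Dijkstra's algorithm from the open sites (with and without i), and a sort of the sites by cost.

*Part (a): sparse inputs with x_i = 0.* Changing the answer requires inserting i, which takes at least ω_x(i) + 1 steps by (P1). A shortest path that opens i leaves its count at max(B, t) ≤ β − 1. Inserting i then makes it an anomaly.

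*Part (b): sparse inputs with x_i ≥ 1.* Here Δ is the smaller of the distances to {y : B_y(i) > β} and to {y : y_i = 0}. A path to the first set must open i, and the count is max(B, t) when it first does so. After that, the count can rise by one per step and no faster. So the first distance is F.

We show that the second distance is E. If h ≤ 0, the copies of i can be deleted directly. Suppose that h > 0. Open a site j attaining ρ, either along a chain avoiding i or by inserting w_x(j) copies of i. Then insert h copies of j, and delete all copies of i. This takes x_i + h + ρ steps.

Conversely, a shortest path to {y : y_i = 0} ends by deleting i. Its endpoint has count at least t, so the path makes at least h insertions in N(i)∖{i}. Reorder the path by Lemma 1, and let j be the first of these insertions. Suppose that it is preceded by a insertions at i and b insertions outside N(i). The copies inserted at i must be deleted too, so the length is at least x_i + h + 2a + b. It remains to prove that 2a + b ≥ ρ.

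If a ≥ max(1, w_x(j)), then the first insertion in N(i) was at i. So i is open at x, and 2a ≥ 2w_x(j) ≥ ρ.

Otherwise, observe that the b outside insertions form a path on their own, because their balls exclude i. If a = 0, they open j. If 0 < a < w_x(j), then one of them lies in N(j), and repeating it a more times opens j. In both cases a + b insertions, none at i, open j. Then (P2) gives ρ ≤ a + b.

When B < t, we have ω_x(i) = t − B + ρ. So E = ω_x(i) + 2x_i and F = ω_x(i) + k + 1. Together with Part (a), this proves (4).

*Part (c): dense inputs.* If i is an anomaly in y, then |R_y| ≤ β − 1. A path to y thus deletes at least m records of R_x, one of which costs at least c_m. It must also insert i if x_i = 0. So it has at least m deletions and at least max(c_m, [x_i = 0]) insertions, which gives λ\* ≤ Δ.

For the other direction, note that i is open. Insert c_m + m copies of it, and delete the m cheapest records of R_x. The site of each has count greater than t just before its deletion. Then delete the inserted copies, keeping one if x_i = 0. The count of i falls to β ≥ t, so these steps are edges too. Now i is an anomaly, and Δ ≤ 3m + 2c_m ≤ 3λ\*.

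*Part (d): privacy.* We know that 1 ≤ λ\* ≤ Δ. Consider an edge {y, y + eʲ}. If both ends are sparse, λ\* changes by at most one because Δ does. Otherwise, there are three cases.

- Suppose that j ∉ N(i), or that j = i and y_i = 0. Then m and the multiset R are unchanged. Each cost, and the indicator, falls by zero or one. So does λ\*.
- For any other j, m rises by one, the indicator is unchanged, and R gains a record of cost zero. If y is dense, the new (m + 1)-th smallest cost is c_m or c_m − 1. So λ\* rises by zero or one.
- In the same situation with y sparse, m rises from 0 to 1, and λ\*(y + eʲ) = 1 + [y_i = 0]. Also λ\*(y) = 1, since inserting i at y changes the answer.

Thus λ\* is acceptable, and the mechanism is SP. Finally, λ_k ≤ Δ = λ\* on sparse inputs, and λ_k = m + [x_i = 0] ≤ λ\* on dense inputs. □

The gain over λ_k is unbounded on both kinds of input. In the line example of Section 5, λ\* = t(i − 1) + 1 while λ_k ≤ t + 1. Next, let the database consist of a record i and β records in N(i) that are pairwise more than r apart. Then λ\* = t while λ_k = 1. So SP can improve on DP even when the queried record is normal.

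### 6.2 Large domains

When 𝒳 is too large to list, we can compute on a net. Fix 𝒳′ ⊆ 𝒳, independently of the data, such that the nearest-point map ψ: 𝒳 → 𝒳′ moves each site by at most αr. Let ω′(x) be the least weight of a chain from ψ(i), computed in 𝒳′ for the database ψ(x), radius (1 + 2α)r, and threshold t.

**Claim 1.** *The function λ′ = max(λ_k, 1 + ω′) is acceptable. Moreover, ω′(x) is at least the value of ω_x(i) computed with radius (1 + 4α)r.*

*Proof.* If j is open at y, then ψ(j) is open at ψ(y). So ψ maps edges to edges. By (P1), ω′ changes by at most one along an edge, and ω′(x) ≤ ω_x(i). We also have 1 + ω_x(i) ≤ Δ(x), by (4) if B < t and trivially otherwise. Hence 1 + ω′ is acceptable, and so is its maximum with λ_k.

Now take a chain in 𝒳′ and replace its first site by i. Passing to 𝒳 and radius (1 + 4α)r keeps consecutive sites within range and lowers no count. This gives the second assertion. □

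**Corollary 1.** *In Theorem 2, let Z = {z} with f(z) < τ, and let i be the rounding of z. Choose α so that αr = n^{−1/d}. On input x or x + eⁱ, both Δ and λ′ equal (1 + o(1))·L_τ(Z)·V/r in probability, whereas λ_k = O(V). With a precomputed net of O(n) points, λ′ takes O(n²) operations.*

*Proof.* One extra record does not affect (3). With probability tending to one, B < t, and then (4) gives Δ = ω + O(t). We have L_τ(Z) > 0 because f is continuous and f(z) < τ. Since α → 0, Theorem 2 gives the same limit for the radii r and (1 + 4α)r. Now apply Claim 1 and (2). A maximal αr-separated subset of 𝒳 is a net of size O(n). □

So the error of U_{λ′} on such an outlier vanishes once εnrᵈ⁻¹ → ∞, and its exponent has the optimal leading constant. The mechanism U_{λ_k} needs εnrᵈ → ∞.

## 7 Limits of Efficient Computation

### 7.1 Dense inputs

The approximation on dense inputs in Theorem 3 cannot be made exact unless P = NP. The reductions in this section use k = 1.

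**Theorem 4.** *Computing Δ for (β, r)-anomalies is NP-hard, even when 𝒳 is listed explicitly and all numbers are written in unary.*

*Proof.* We reduce from Independent Set. Let H be a graph with p ≥ 1 edges and no isolated vertices, and let q ≥ 3 be the desired size. Put t = p + q + 3, β = t + 1, and r = 1. Sites declared adjacent are at distance 1, and all other pairs are at distance 2. The sites are:

- the query i, holding one record;
- t *fillers*, each holding one record and adjacent only to i;
- for each edge e of H, a site e holding one record and adjacent to i;
- for each e, a *ballast* site holding t − q records and adjacent only to e;
- a hub holding t records;
- for each vertex v of H, an empty site adjacent to the hub and to the edges that do **not** contain v.

Then B_x(i) = β + p, and the vertex sites are open. By (1), emptying an edge site e requires a gain of q − 1 records in N(e)∖{e}. We claim that Δ(x) ≤ p + q exactly when H has an independent set of size q.

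Given such a set, insert its vertices. Every edge site gains at least q − 1, so we can delete the p edge records. This makes i an anomaly.

Conversely, take a path of length at most p + q that makes i an anomaly. The count of a filler stays at most p + q + 2 < t, so the fillers never change. The endpoint must therefore have one record at i and none at edge sites.

Let the path make a insertions in N(i) and b outside it. It makes p + a deletions in N(i), so 2a + b ≤ q. Each N(e) receives at least q − 1 insertions. Hence a + b ≥ q − 1, which gives a ≤ 1 and b ≥ 1. No ballast site opens, because its count stays at most t − q + 2.

So each outside insertion is at the hub or a vertex site, and it misses N(e) for some e. This gives a + b ≥ q, forcing a = 0 and b = q. Thus each N(e) misses at most one insertion. The hub is unused, since it misses every N(e) and any other insertion misses some N(e). The q insertions are therefore at vertices, with at most one insertion on the endpoints of each edge. As H has no isolated vertices, they form an independent set of size q. □

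For ε = 1/(p + q), the error probabilities of U_Δ in the two cases differ by an inverse polynomial. Hence, with ε part of the input, U_Δ cannot even be sampled in polynomial time unless NP ⊆ BPP.

### 7.2 Other anomaly models

A *kernel* is a nonincreasing, polynomial-time computable function φ: ℚ≥0 → ℚ≥0 that is positive at some positive distance and zero at some distance. Its anomaly model replaces B_x(i) by

$$K_x(i)=\sum_j\varphi(d_{\mathcal X}(i,j))\,x_j .$$

We call φ *flat* if it takes only one positive value at positive distances. The (β, r) model has a flat kernel. The triangular and Epanechnikov kernels are not flat.

**Theorem 5.** *Fix a kernel φ. Given 𝒳, a rational β, a site i, and a histogram x written in binary, d_{G_S}(x, x + eⁱ) can be computed in polynomial time if φ is flat. Computing it is NP-hard otherwise.*

*Proof.* The best way to make j normal is to add copies of j. So {y, y + eʲ} is an edge exactly when K_y(j) > θ, where θ = β − (k + 1)φ(0). Openness is again preserved by adding records. The proofs of Lemma 1 and Theorem 1 therefore give d_{G_S}(x, x + eⁱ) = 2A_x({i}) + 1.

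Suppose that φ is flat with value a. A closed site v opens after exactly ⌊(θ − K_x(v))/a⌋ + 1 insertions within the kernel's range. With these deficits, the single-site argument of Lemma 2 applies unchanged, and A_x({i}) is a shortest-path weight.

Now suppose that φ is not flat.

*Part (a): realizing weighted graphs.* Choose 0 < r₁ < r′ with φ(r₁) > φ(r′) > 0. Let r₂ be the last term of r′, r′ + r₁, r′ + 2r₁, … at which φ is positive. Rescale φ so that φ(r₂) = 1 and φ(r₁) = a > 1. Let b be the denominator of a.

Take any graph with *light* and *heavy* edges in which the heavy edges form a matching. Give heavy edges length r₁, light edges length r₂, and all other pairs distance r₁ + r₂. This is a metric, since any two sides of a triangle sum to at least r₁ + r₂. An insertion sends weight a across a heavy edge and weight 1 across a light edge.

We can also prescribe integer *demands* q(v) ≥ 0, so that v opens exactly when it has received weight at least q(v). Choose an integer Θ that is at least every demand and at least 2φ(0) + 2. Choose β so that θ = Θ − 1/(2b). Attach ⌈2φ(0)⌉ pendant sites to each v by light edges, and spread Θ − q(v) records evenly over them. There are no other records. A pendant has K_x ≤ Θ − 1, so it stays closed until v is inserted. It affects no other site, and we may ignore it.

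*Part (b): the reduction.* We reduce from 3-Coloring, on a graph without isolated vertices. A *constraint* is a pair consisting of an edge and a color. Number the constraints 1, …, M.

For each vertex z, build a *block* of three disjoint light paths, one per color. The path for color κ has one site for each constraint (e, κ′) with z ∈ e and κ′ ≠ κ. Put the blocks in a row, joining the last sites of each block to the first sites of the next by light edges. The first sites of the first block have demand 0, and all other block sites have demand 1.

A coloring selects one path per block, with a total of P sites that does not depend on the coloring. Each constraint c has four block sites. The coloring selects y_c ≤ 2 of them, and it is proper exactly when every y_c ≥ 1.

Append a path u₁, v₁, …, u_M, v_M in which the edges u_c v_c are heavy and the rest are light. Join u₁ to the last sites of the last block, and join v_c to the four sites of constraint c, by light edges. Set q(u_c) = 1 and q(v_c) = aL_c + 1. Here

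$$T_0=P-1,\qquad T_c=T_{c-1}+1+L_c,$$

and L_c is the least positive multiple of b for which aL_c ≥ T_c. These numbers exist because a > 1, and they have polynomially many bits. We claim that T_M insertions can open v_M exactly when the graph is 3-colorable.

Given a proper coloring, insert its P sites in order. Then, for each c, insert L_c copies of u_c, followed by one copy of v_c if c < M. This opens v_M in T_M steps.

*Part (c): the converse.* Suppose that at most T_M insertions open v_M. Let Z_c consist of u_c and the four sites of constraint c. These sets are disjoint. We show by downward induction that u_c is inserted before v_c opens.

Assume this for all c′ > c. Each such u_{c′} was then opened by an insertion at v_{c′−1}. So for every c′ ≥ c, the site v_{c′} is opened by insertions in Z_{c′} alone, and at least L_{c′} are needed. If u_c were not used to open v_c, the set Z_c would receive more than aL_c ≥ T_c insertions. The total would exceed T_c + Σ_{c′>c}(1 + L_{c′}) = T_M, a contradiction.

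Hence u₁ opens before any v_c does. The inserted sites must then cross every block, so they include a whole path of each block. Choose one such path per block, which defines a coloring. Set aside one insertion at each of its P sites and one at each of v₁, …, v_{M−1}. If Z_c receives n_c further insertions, then

$$y_c+a\,n_c\ge aL_c+1\qquad\text{and}\qquad \sum_c n_c\le\sum_c L_c .$$

Since y_c ≤ 2 and a > 1, the first inequality gives n_c ≥ L_c, strictly if y_c = 0. The second then forces every y_c ≥ 1. So the coloring is proper. □

## 8 Conclusion

For (β, r)-anomalies, the privacy that SP leaves to an outlier is determined by the lightest chain from it to a dense region. The same chain gives the optimal error for identifying the outlier. The conjectured hardness of the optimal mechanism is real, but it is confined to dense inputs, where we approximate the exponent within a factor of three.

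Some questions remain open. Our exact algorithm is polynomial in the length of the histogram, and the nets of Section 6.2 grow exponentially with the dimension. We have not determined the best approximation factor for dense inputs. The reduction in Theorem 5 uses binary multiplicities, so the classification may differ for databases listed record by record.

## References

[1] H. Asif, P. A. Papakonstantinou, and J. Vaidya. How to accurately and privately identify anomalies. In *ACM CCS*, 2019.

[2] H. Asif, J. Vaidya, and P. A. Papakonstantinou. Identifying anomalies while preserving privacy. *IEEE Transactions on Knowledge and Data Engineering*. DOI 10.1109/TKDE.2021.3129633.

[3] C. Dwork, F. McSherry, K. Nissim, and A. Smith. Calibrating noise to sensitivity in private data analysis. In *TCC*, 2006.

[4] E. M. Knorr and R. T. Ng. Algorithms for mining distance-based outliers in large datasets. In *VLDB*, 1998.

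[5] E. Lui and R. Pass. Outlier privacy. In *TCC*, 2015.

[6] M. Kearns, A. Roth, Z. S. Wu, and G. Yaroslavtsev. Private algorithms for the protected in social network search. *PNAS*, 113(4):913–918, 2016.

[7] R. Okada, K. Fukuchi, K. Kakizaki, and J. Sakuma. Differentially private analysis of outliers. arXiv:1507.06763, 2015.

[8] K. Chatzikokolakis, M. E. Andrés, N. E. Bordenabe, and C. Palamidessi. Broadening the scope of differential privacy using metrics. In *PETS*, 2013.

[9] X. He, A. Machanavajjhala, and B. Ding. Blowfish privacy: Tuning privacy-utility trade-offs using policies. In *ACM SIGMOD*, 2014.

[10] H. Asi and J. C. Duchi. Instance-optimality in differential privacy via approximate inverse sensitivity mechanisms. In *NeurIPS*, 2020.

[11] R. G. L. D'Oliveira, M. Médard, and P. Sadeghi. Differential privacy for binary functions via randomized graph colorings. In *IEEE ISIT*, 2021.

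[12] M. Kloft and P. Laskov. Security analysis of online centroid anomaly detection. *Journal of Machine Learning Research*, 13, 2012.

[13] N. Chen. On the approximability of influence in social networks. *SIAM Journal on Discrete Mathematics*, 23(3), 2009.

[14] M. Alamgir and U. von Luxburg. Shortest path distance in random k-nearest neighbor graphs. In *ICML*, 2012.
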